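# Shared Latent Positions in Multilayer Networks Observed Below the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer networks are often only partly observed, and pooling layers is expected to make up for the missing entries. In the latent space model of Zhang, Xue and Zhu, however, every layer brings $n$ new node effects, which fit any observations forming a forest. This paper asks how little of each layer must be seen. Suppose each pair of nodes is observed with probability $d/n$, $d\le1$, in each of $R=O(n)$ layers. We prove that the shared latent positions can be estimated consistently if and only if $Rd^2\to\infty$ and $d=n^{-o(1)}$. For every fixed $d$, the minimax squared error per node is $R^{-1+o(1)}$. The lower bounds hold when the constant bounding signal strength from below is small enough. In particular, estimation can succeed when every observed layer is a forest and the profile likelihood is constant, and it can be impossible with $n^{0.99}$ observations per node.

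## 1. Introduction

A multilayer network records several relations on one set of nodes. Zhang et al. (2020) model such data with latent positions shared by all layers, together with a connection matrix and a vector of node effects for each layer. In their link prediction experiment, a fifth of the entries are hidden and the other layers help to restore them. It is natural to ask how far this goes. Can many layers compensate for seeing almost nothing of each?

The node effects suggest that they cannot. If each node has fewer than one observed pair per layer on average, the observed pairs form a subcritical random graph, almost all of which consists of small trees. On a tree, node effects reproduce any logits, whatever the latent positions. Each new layer thus appears to bring more parameters than data.

This paper makes two contributions. First, we show that percolation is not the barrier. When pairs are sampled at random, averages over paths can remove the node effects, a task ordinarily performed by cycles. The resulting error is nearly inversely proportional to the number of layers at any fixed sampling degree.

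Second, we locate the true barrier, which has two parts. Each node must lie on many observed two-edge paths, and the layers must contain observed paths of every fixed length. Short paths reveal which nodes share a position. Paths of unbounded length are needed to tell where those positions are.

Section 3 describes the model and the estimator, and Section 4 states the results. The paper is theoretical, and all proofs are in the Supplementary Material.

## 2. Related Work

The theory of Zhang et al. (2020) has been sharpened in several directions. He et al. (2025) obtain near-oracle rates in a Poisson version. Liu et al. (2026) develop inference under low-rank node effects, and Xie & Huang (2026) do so under unrestricted ones. These results concern completely observed layers. Bounds for binary matrix completion (Davenport et al., 2014) need a diverging number of observations per row. We know of no consistency result for this model when that number stays bounded within each layer.

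Node effects in logit models are usually eliminated conditionally on the observation pattern (Graham, 2017; Bonhomme & Dano, 2023). This requires cycles. We instead use the randomness of the pattern, in the spirit of Robins & Ritov (1997), who showed that a known design can permit estimation where likelihood methods fail. Tree counts were used for moment estimation in single networks by Bickel et al. (2011).

The closest threshold result is that of Lei et al. (2024), for a two-block model without node effects whose layers have average degree $d$. There, $Rd\to\infty$ suffices for recovery, and $Rd^2$ governs only a conjectured computational barrier, which the spectral method of Lei & Lin (2023) nearly attains. In our setting $Rd^2\to\infty$ is necessary for every estimator, and it is not sufficient.

Several of our tools are borrowed:

- two-edge path statistics (Lei & Lin, 2023);
- the energy increment argument of regularity lemmas (see Frieze & Kannan, 1999);
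- estimation by pairwise tests (Birgé, 1983);
- superlinear convergence of Krylov methods (Moret, 1997);
- broken circuit bases (Proudfoot & Speyer, 2006), as used for toric arrangements by De Concini & Procesi (2005).

The mixing step in our last lower bound is related to the identification problems found by Haberman (2005) in item response models.

## 3. Proposed Method

### 3.1. Latent Space Model for Sparsely Observed Multilayer Networks

Let $\sigma(x)=1/(1+e^{-x})$. For $i<j$ and $r=1,\dots,R$, the entries $A^{(r)}_{ij}=A^{(r)}_{ji}$ are independent Bernoulli variables with means $P^{(r)}_{ij}=\sigma(\Theta^{(r)}_{ij})$, where
$$\Theta^{(r)}=\alpha^{(r)}1_n^\top+1_n\alpha^{(r)\top}+U\Lambda^{(r)}U^\top.\tag{1}$$
Independently of everything else, each entry is observed with probability $d/n$, where $0<d\le1$. The observed pairs of layer $r$, whether their value is 0 or 1, form the *mask* $\Omega^{(r)}$.

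We keep the assumptions of Zhang et al. (2020, Theorem 2). Fix $k\ge1$ and $\mu,\kappa,\delta>0$, and assume $R\le\delta n$ throughout.

**Definition 1 (Feasible parameters).** A layer (1) is feasible if $U\in\mathbb R^{n\times k}$, $1_n^\top U=0$, $U^\top U=nI_k$, $\Lambda$ is symmetric with $\sigma_{\min}(\Lambda)\ge\kappa$, and $\|\Theta\|_{\max}\le\mu$.

Double centering $\Theta$ gives $U\Lambda U^\top$, and taking row means determines $\alpha$. Feasibility therefore implies $\|\Lambda\|_F\le\mu$, $|U_i|\le4\mu/\kappa$ and $|\alpha_i|\le2\mu$. Let $\mathcal U$ be the set of matrices with $1_n^\top U=0$, $U^\top U=nI_k$ and this row bound. Define
$$\operatorname{dist}(U,V)=\min_{O^\top O=I_k}\frac{\|U-VO\|_F}{\sqrt n},\qquad \mathcal R=\inf_{\widehat U}\ \sup\ \mathbb E\operatorname{dist}^2(\widehat U,U).$$
The supremum is over $R$ feasible layers sharing $U$, and the expectation includes the masks.

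**Proposition 1 (Flat likelihood).** *Let $d<1$. The likelihood of the observed entries, profiled over all $\alpha^{(r)}\in\mathbb R^n$, involves $U_i$ only if node $i$ lies in a component of some mask that contains a cycle. The expected number of such nodes is at most $Rd^3/(1-d)^2$.*

### 3.2. Parameter Estimation

**Path averages.** For a function $f(v,y)$ of nodes $v_0,\dots,v_\ell$ and bits $y_1,\dots,y_\ell$, let $\Theta[f]$ be its mean when the $v_t$ are independent and uniform and, given them, the $y_t$ are independent Bernoulli$(P_{v_{t-1}v_t})$.

To estimate $\Theta[f]$ from one layer, run $\lfloor n/(2\ell+2)\rfloor$ trials. A trial starts at a uniformly chosen unused node and tries $\ell$ times to step to a uniformly chosen unused neighbor in the mask. Every visited node becomes used. Let $\widehat f$ be the average of $f$ over the first
$$N=\big\lfloor n(d/3)^\ell/(8\ell+8)\big\rfloor$$
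complete paths, with $\widehat f=0$ if there are too few.

**Removing the node effects.** Write $\langle f,g\rangle=f^\top g/n$, $\|G\|=\|G\|_F/n$ and $\bar G=G/\|G\|$, and let $\circ$ be the entrywise product. For a symmetric matrix $M$, set
$$B_{ij}=P_{ij}e^{-M_{ij}}/n,\qquad Q_{ij}=(1-P_{ij})/n,\qquad T=(BQ)^m,$$
where $m$ is a constant fixed in Section C.

If $M=U\Lambda U^\top$, then $B=DQD$ with $D=\operatorname{diag}(e^{\alpha_i})$. The Perron vector $\varphi$ of $BQ$ then satisfies $\varphi_i/(Q\varphi)_i\propto e^{\alpha_i}$. So a long path hanging from node $i$, alternating between edges and non-edges, carries on average the factor that cancels $\alpha_i$. This leads to the moments
$$a_t=\langle1,T^t1\rangle,\quad b_{st}=\langle QT^s1,(\bar G\circ B)QT^t1\rangle,\quad \tilde b_{st}=\langle T^s1,(\bar G\circ Q)T^t1\rangle,\tag{2}$$
for $0\le s,t\le2L+1$, where $G$ is a direction to be tested. Each moment equals $\Theta[f]$ for a path of length $\ell=15mL$. The function $f$ is a product of factors $y_te^{-M_{v_{t-1}v_t}}$ and $1-y_t$ along an initial segment, with at most one entry of $\bar G$.

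**Screening.** For a set $S$ of nodes, let $\pi_S=|S|/n$ and $f_S=1_S(v_0)\,y_1y_2\,1_S(v_2)$. The *energy* of a partition $\mathcal P$ is
$$\mathcal E_\Theta(\mathcal P)=\sum_{S\in\mathcal P}\Theta[f_S]/\pi_S.$$
Its estimate $\widehat{\mathcal E}$ replaces $\Theta[f_S]$ by the average of $\widehat f_S$ over layers $1,\dots,R-1$, clipped to $[0,\pi_S^2]$.

Algorithm 1 combines these steps. "Within $\tau$" means $\|U-V\|_F\le\tau\sqrt n$, and $\mathcal H_V$ is the set of feasible layers whose latent matrix is within $\tau$ of $V$.

> **Algorithm 1. Estimation from paths**
>
> **Input:** observed entries; integers $L,j_*$; tolerances $\varepsilon,\tau$.
>
> 1. For each $j\le j_*$, find $\mathcal P_j$ maximizing $\widehat{\mathcal E}$ over partitions with at most $j$ cells.
> 2. Consider every matrix that is constant on the cells of some $\mathcal P_j$, with rows in a fixed $\tau/4$-net of the ball of radius $4\mu/\kappa$. For each, put one element of $\mathcal U$ within $\tau/2$ of it into a list $\mathcal V$, if one exists.
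> 3. For each pair $V,V'\in\mathcal V$ with $\operatorname{dist}(V,V')\ge\varepsilon$, estimate (2) from layer $R$. Use $M=V\Lambda V^\top$ and $G=V'\Lambda'V'^\top-M$, for all $\Lambda,\Lambda'$ in a $\tau$-net of $\{\Lambda=\Lambda^\top:\|\Lambda\|_F\le\mu,\ \sigma_{\min}(\Lambda)\ge\kappa\}$. Vote for $V$ or $V'$ according to whether the estimated vector is closer, in maximum norm, to the moment vectors of $\mathcal H_V$ or of $\mathcal H_{V'}$.
>
> **Output:** a candidate that wins all its comparisons, or any element of $\mathcal U$ if there is none.

## 4. Theoretical Results

Constants $c,C,c_1,C_1,\dots$ are positive and depend only on $(k,\mu,\kappa,\delta)$. The constant $\kappa_0>0$ depends only on $(k,\mu)$.

**Theorem 1 (Sampling threshold).** *Let $n\to\infty$, with $R$ and $d$ depending on $n$. If*
$$Rd^2\to\infty\qquad\text{and}\qquad\frac{\log(1/d)}{\log n}\to0,\tag{3}$$
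*then $\mathcal R\to0$. Conversely, if $\kappa\le\kappa_0$ and $\mathcal R\to0$, then (3) holds.*

The next theorem describes how the error decreases with the number of layers. Its estimator takes $\mathcal V$ to be a net of $\mathcal U$ and decides each comparison by a majority vote of all layers.

**Theorem 2 (Estimation error).** *For all $n$, $R\le\delta n$ and $d\le1$,*
$$\mathcal R\le\frac1R\exp\Big\{C\log(e/d)\,(\log eR)^{\frac{k+1}{k+2}}\Big\}.$$
*If $\kappa\le\kappa_0$ and $n\ge k+2$, then $\mathcal R\ge c/(1+dR)$. In that case $\mathcal R=R^{-1+o(1)}$ as $R\to\infty$, for each fixed $d$.*

**Remark 1.** The node effects are arbitrary bounded numbers, with no distribution or structure assumed. They are, however, fixed before the masks are drawn. Profiling lets them adapt to the masks, which is why Proposition 1 does not contradict the theorems.

Combining Proposition 1 with Theorem 1 gives the following.

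**Corollary 1.** *(i) If $R\to\infty$, $R=n^{o(1)}$ and $d=R^{-2/5}$, then with probability tending to one all masks are forests and the profile likelihood is constant. Nevertheless $\mathcal R\to0$.*

*(ii) If $\kappa\le\kappa_0$, $R=\lfloor\delta n\rfloor$ and $d=n^{-0.01}$, then each node has of order $n^{0.99}$ observed entries in expectation. Nevertheless $\liminf\mathcal R>0$.*

## 5. Conclusion and Discussion

Layer-specific node effects do not prevent pooling below the percolation threshold, but they change what determines success. The number $Rd$ of observations per node is replaced by the two conditions in (3).

Several questions remain. Our estimators use exhaustive search, and we make no claim about efficient computation. We do not know whether the factor $R^{o(1)}$ in Theorem 2 is necessary, or whether the restriction $\kappa\le\kappa_0$ can be removed. The positive constant in Corollary 1(ii) is not explicit and may be very small.

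# Supplementary Material

## A. Proof of Proposition 1

On a tree component, the equations $\alpha_i+\alpha_j=t_{ij}-U_i^\top\Lambda U_j$ can be solved outward from a root, for any numbers $t_{ij}$. The component's profiled likelihood is therefore 1.

A node in any other component is joined by a path of length $j\ge0$ to a cycle of length $l\ge3$. The expected number of such configurations in one mask, summed over nodes, is at most $\sum_{j,l}d^{j+l}=d^3/(1-d)^2$. ∎

## B. Concentration of Path Averages

**Lemma 1.** *Suppose $N\ge1$ and $0<x\le1$.*

*(a) If $|f|\le1$, then $\mathbb P(|\widehat f-\Theta[f]|>x)\le C\exp(-cNx^2/\ell^4)$.*

*(b) If $|f|\le\sum_tg_{v_t}$ with $\sum_ig_i^2\le n$, then this probability is at most $C\exp\{-cN^2x^2/(n\ell^4)\}$.*

*Proof.* Each step of a trial inspects at least $n/2$ pairs, none inspected before. It succeeds with conditional probability at least $1-e^{-d/2}\ge d/3$. The number of complete paths thus dominates a binomial variable of mean at least $2N$, and is below $N$ with probability at most $e^{-N/4}$.

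Condition on finding $N$ paths. The procedure is invariant under relabeling and ignores $A$, so the paths are distributed as consecutive blocks of a uniform permutation $\omega$. For any $N$ disjoint paths, the sum of $\max_yf^2$ is at most $s^2$, where $s^2=N$ in (a) and $s^2=(\ell+1)n$ in (b). Splitting $f$ into positive and negative parts, assume $f\ge0$.

Let $F(\omega)=\mathbb E(N\widehat f\mid\omega)$. Hoeffding's inequality gives $\mathbb P(|N\widehat f-F|>t)\le2e^{-2t^2/s^2}$.

For $F$ we use the following consequence of Talagrand (1995, Theorem 5.1). Suppose that for all $\omega,\omega'$,
$$F(\omega)-F(\omega')\le\sum_jw_j(\omega)1\{\omega_j\ne\omega'_j\},\qquad\sum_jw_j(\omega)^2\le w^2.$$
Then $\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/16w^2}$. Take $w_j$ to be the summand of $F$ whose block contains $j$, and zero outside the blocks, so that $w^2=(\ell+1)s^2$. Hence $N\widehat f$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/(\ell s^2)}$.

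Finally, independent uniform nodes fail to be distinct with probability at most $\ell^2/n\le1/2$. By Cauchy–Schwarz, conditioning on distinctness changes the mean of $f$ by at most $4\ell^2/\sqrt n$. This is at most $x/2$ unless the asserted bounds are trivial. ∎

## C. Comparing Candidates

Put $\beta=(k+2)/(k+1)$. In this section, vectors in $\mathbb R^n$ carry the norm $|f|=\langle f,f\rangle^{1/2}$.

For a feasible layer and $\|M\|_{\max}\le4\mu$, the entries of $BQ$ lie in $[c/n,C/n]$. Let $\lambda\in[c,C]$ be its Perron root and $\Pi$ the associated spectral projection. Then $\|\Pi\|_{\rm op}\le C$, and the entries of $\varphi=\Pi1$ and $\psi=Q\varphi$ lie in $[c,C]$. Doeblin's bound for the Markov matrix $(BQ)_{ij}\varphi_j/(\lambda\varphi_i)$ gives
$$\|(BQ)^t(I-\Pi)\|_{\rm op}\le C(1-c)^t\lambda^t.$$
Fix $m$ so that $T_0=(I-\Pi)T$ always satisfies $\|T_0\|_{\rm op}\le\varrho/4$, where $\varrho=\lambda^m$.

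**Lemma 2.** *For each $L\ge1$ there is a real monic polynomial $p_\Theta$ of degree $L$, with roots of modulus at most $\varrho/4$, such that $|p_\Theta(T)1-p_\Theta(\varrho)\varphi|\le C^Lu_L$, where $u_L=e^{-2c_1L^\beta}$.*

*Proof.* On $[-\mu,\mu]$, the analytic function $1-\sigma$ is within $Ce^{-ct}$ of a polynomial of degree $t$. Apply that polynomial entrywise to $\Theta$. Each column of the result is a polynomial of degree at most $t$ in $(\alpha_i,U_i)$, so its rank is at most $(t+1)^{k+1}$. The singular values therefore satisfy
$$s_j(T_0)\le Cs_j(Q)\le Ce^{-cj^{1/(k+1)}},\qquad\prod_{j\le L}s_j(T_0)\le C^Lu_L.$$

Let $y=1-\varphi$. Since $\Pi y=0$, every polynomial $p$ satisfies $p(T)1-p(\varrho)\varphi=p(T_0)y$.

If $y,T_0y,\dots,T_0^Ly$ are dependent, they span an invariant subspace of dimension at most $L$. Take the characteristic polynomial of the restriction, multiplied by a power of the variable.

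Otherwise, orthonormalize them to $e_1,\dots,e_{L+1}$. Let $p_\Theta$ be the characteristic polynomial of the compression of $T_0$ to the span of $e_1,\dots,e_L$. Its roots have modulus at most $\|T_0\|_{\rm op}$. By Cayley–Hamilton,
$$p_\Theta(T_0)e_1=\Big(\prod_{j\le L}\langle e_{j+1},T_0e_j\rangle\Big)e_{L+1}.$$
The product is the determinant of the triangular matrix $(\langle e_{i+1},T_0e_j\rangle)_{i,j\le L}$, so its modulus is at most $\prod_{j\le L}s_j(T_0)$. ∎

**Lemma 3.** *Let $\Theta,\Theta'$ be feasible, $M=U\Lambda U^\top$ and $G=U'\Lambda'U'^\top-M\ne0$. If the moments (2) of the two layers, formed with this $M$ and $G$, differ by at most $\Delta$, then $\|G\|\le C^L(\Delta+u_L)$.*

*Proof.* Primes refer to $\Theta'$. Let $p=p_\Theta p_{\Theta'}=\sum_sp_sz^s$, so that $\sum_s|p_s|\le C^L$. The approximation in Lemma 2 holds for both layers with $p$ in place of $p_\Theta$. It also holds with $(z-\varrho_-)p(z)$, where $\varrho_-\le\varrho_+$ are the two numbers $\varrho,\varrho'$.

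*The Perron roots are close.* Combining the $a_t$ with the coefficients of $(z-\varrho_-)p(z)$ gives
$$(\varrho_+-\varrho_-)|p(\varrho_+)|\le C^L(\Delta+u_L).$$
Since $|p(\varrho_+)|\ge(3\varrho_+/4)^{2L}$, we obtain $|\lambda-\lambda'|\le C^L(\Delta+u_L)$. If $\varrho_+>2\varrho_-$, then $|\lambda-\lambda'|\ge c$, and we are done because $\|G\|\le2\mu$. Otherwise $|p(\varrho')|\ge(\varrho'/2)^{2L}$.

*The residual.* For each layer, put $Z_{ij}=B_{ij}\psi_i\psi_j-\lambda Q_{ij}\varphi_i\varphi_j$. Since $\bar G\circ B$ and $\bar G\circ Q$ have bounded operator norm,
$$\sum_{s,t}p_sp_t(b_{st}-\lambda\tilde b_{st})=p(\varrho)^2\,\frac1n\sum_{i,j}Z_{ij}\bar G_{ij}+O(C^Lu_L).\tag{4}$$

For $\Theta$ we have $B=DQD$ and $BQ=(DQ)^2$. Uniqueness of the positive eigenvector gives $DQ\varphi=\sqrt\lambda\,\varphi$. Thus $D\psi=\sqrt\lambda\,\varphi$ and $Z=0$.

For $\Theta'$, the symmetric matrix $Z'$ has zero row sums, because $B'\psi'=\lambda'\varphi'$ and $Q'\varphi'=\psi'$. Moreover,
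$$Z'_{ij}=\lambda'Q'_{ij}\varphi'_i\varphi'_j(e^{Y_{ij}}-1),\qquad Y_{ij}=G_{ij}+h_i+h_j,\qquad h_i=\alpha'_i+\log\frac{\psi'_i}{\sqrt{\lambda'}\,\varphi'_i}.$$
The entries of $Y$ are bounded. Also $\|Y\|\ge\|G\|$, since $G$ is doubly centered. Therefore
$$\frac1n\sum_{i,j}Z'_{ij}G_{ij}=\frac1n\sum_{i,j}Z'_{ij}Y_{ij}\ge c\|Y\|^2\ge c\|G\|^2.$$

The left sides of (4) for the two layers differ by at most $C^L(\Delta+u_L)$. Hence $p(\varrho')^2\|G\|\le C^L(\Delta+u_L)$, which proves the lemma. ∎

From now on take $\varepsilon=\varepsilon_L=e^{-c_1L^\beta}$ and $\tau=\varepsilon_L^3$. Since $\beta>1$, we have $C^L\varepsilon_L\to0$ for every $C$.

**Lemma 4.** *There are constants $L_0,C_2$ with the following property. Suppose $L\ge L_0$ and*
$$n_L:=n(d/C_2)^{C_2L}\varepsilon_L^2\ge1.$$
*Let $\mathcal V\subset\mathcal U$ be a fixed finite list containing a matrix within $\tau$ of $U$. If the comparisons in Step 3 are decided by a majority of $R'$ layers, then*
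$$\mathbb P\{\operatorname{dist}(\widehat U,U)>2\varepsilon_L\}\le|\mathcal V|e^{-R'n_L}.$$

*Proof.* Fix $V,V'$ at distance $\eta\ge\varepsilon$, and one of the matrices $G$ in Step 3. To bound $G$, rotate $V'$ and conjugate $\Lambda'$ so that $E=V'-V$ has $\|E\|_F=\eta\sqrt n$. This leaves $G$ unchanged. Projecting off the columns of $V$ gives
$$\|G\|\ge\kappa\|(I-VV^\top/n)V'\|_F/\sqrt n\ge\kappa\eta/\sqrt2.$$
Next,
$$G=V(\Lambda'-\Lambda)V^\top+E\Lambda'V'^\top+V\Lambda'E^\top,$$
so $\|\Lambda'-\Lambda\|_F\le C\|G\|$. It follows that $|\bar G_{ij}|\le C(g_i+g_j)$ with $g_i=(1+|E_i|/\eta)/2$, and $\sum_ig_i^2\le n$. Every path function in Step 3, divided by $C^L$, thus satisfies Lemma 1(b).

Take $\Theta\in\mathcal H_V$ and $\Theta'\in\mathcal H_{V'}$, and choose net points within $\tau$ of their connection matrices. The resulting $M$ and $\bar G$ are within $C\tau$ and $C\tau/\varepsilon$ of those in Lemma 3, in the norm $\|\cdot\|$. This changes each moment by at most $C^L\varepsilon^2$. Since $u_L=\varepsilon^2$, Lemma 3 shows that for $L\ge L_0$ the two moment vectors differ by at least $C^{-L}\varepsilon$ in some coordinate.

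There are at most $e^{CL^2}$ coordinates. By Lemma 1(b), a layer belonging to either set votes wrongly with probability at most
$$\exp\{CL^2-n(d/C)^{CL}\varepsilon^2\}.$$
For $C_2$ large, $n_L\ge1$ ensures both that $N\ge1$ and that this bound is at most $e^{-2n_L}/4$. At least half of the $R'$ layers then err with probability at most $2^{R'}(e^{-2n_L}/4)^{R'/2}=e^{-R'n_L}$.

By a union bound, the candidate within $\tau$ of $U$ wins all its comparisons, except with the stated probability. Any other such winner is at distance less than $\varepsilon$ from it. ∎

**Proof of the upper bound in Theorem 2.** Take a $\tau$-net $\mathcal V$ of $\mathcal U$ with $\log|\mathcal V|\le C_3nL^2$. Let $L\ge L_0$ be the largest integer with
$$R(d/C_2)^{C_2L}\varepsilon_L^2\ge(C_3+1+\delta)L^2.$$
If there is none, then $R\le(C/d)^C$, and the claim follows because the loss is bounded.

Otherwise $n_L\ge1$, and Lemma 4 with $R'=R$ gives $\mathcal R\le4\varepsilon_L^2+Ce^{-n}$. Here $e^{-n}\le\delta/R$. Maximality and $\varepsilon_L\le C^L\varepsilon_{L+1}$ give $\varepsilon_L^2\le(C/d)^{CL}/R$. Finally, $\varepsilon_L^2\ge1/R$ gives $L\le C(\log R)^{1/\beta}$. ∎

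## D. Screening and Sufficiency in Theorem 1

For $z=(a,x)$ and $z'=(a',x')$ in $\mathbb R\times\mathbb R^k$, let $W(z,z')=\sigma(a+a'+x^\top\Lambda x')$, with $\Lambda$ symmetric and invertible. Call $x$ the position of $z$, and write $W\nu(z)=\int W(z,z')\,d\nu(z')$.

**Lemma 5.** *Let $\nu_1,\nu_2$ be compactly supported probability measures, with $\nu_j$ concentrated at position $x_j$. Suppose $W\nu_1=W\nu_2$ on a set $\mathcal Z$ that contains both supports and whose positions affinely span $\mathbb R^k$. Then $x_1=x_2$.*

*Proof.* Put $K_{ij}=\exp(x_i^\top\Lambda x_j)$. By hypothesis and the symmetry of $W$, the positive number
$$I_j=\iint e^{a'}\{1-W(z,z')\}\,d\nu_i(z)\,d\nu_j(z')$$
does not depend on $i$. On these supports $W=e^{a+a'}K_{ij}(1-W)$, so $\int e^{-a}W\nu_j\,d\nu_i=K_{ij}I_j$. The left side does not depend on $j$. Thus $K_{i1}I_1=K_{i2}I_2$ for $i=1,2$, which forces $K_{11}K_{22}=K_{12}^2$. Equivalently, $x_i^\top\Lambda x_j=\theta_i+\theta_j$ with $\theta_j=x_j^\top\Lambda x_j/2$.

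Let $\tilde\nu_j$ be the law of $e^{a+\theta_j}$ under $\nu_j$. The function
$$t\mapsto\int(1+ts)^{-1}\,d(\tilde\nu_1-\tilde\nu_2)(s)$$
vanishes on the union of the two supports. If that union is finite, nonsingularity of the Cauchy matrix $((1+t_it_j)^{-1})$ gives $\tilde\nu_1=\tilde\nu_2$. If it is infinite, the function vanishes identically by analyticity. Its Taylor coefficients at 0 then show that all moments agree, and again $\tilde\nu_1=\tilde\nu_2$.

Now $W\nu_j(a,x)=\int\sigma(a+\log s+x^\top\Lambda x_j-\theta_j)\,d\tilde\nu_1(s)$. Strict monotonicity of $\sigma$ gives $x^\top\Lambda(x_1-x_2)=\theta_1-\theta_2$ on $\mathcal Z$. The positions span affinely, so $x_1=x_2$. ∎

**Lemma 6.** *For every $\tau>0$ there is $\xi>0$, independent of $n$, with the following property. Let $\Theta$ be feasible, and let $\mathcal P'$ refine $\mathcal P$ so that the $U_i$ in each cell of $\mathcal P'$ have diameter at most $\xi$. If $\mathcal E_\Theta(\mathcal P')-\mathcal E_\Theta(\mathcal P)\le\xi$, then $U$ is within $\tau/4$ of the matrix of its $\mathcal P$-cell means.*

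*Proof.* Suppose there are counterexamples with $\xi\to0$. Let $\rho$ be the empirical law of the points $(\alpha_i,U_i)$, all of which lie in a fixed compact set. Draw $i$ uniformly, and draw $i'$ uniformly from the same cell of $\mathcal P$. Let $\nu,\nu'$ be the empirical laws on their respective cells of $\mathcal P'$.

If $\nu_S$ is the empirical law on $S$, then $\mathcal E_\Theta(\mathcal P)=\sum_S\pi_S\int(W\nu_S)^2d\rho$. The variance decomposition gives
$$\mathbb E\int(W\nu-W\nu')^2\,d\rho=2\{\mathcal E_\Theta(\mathcal P')-\mathcal E_\Theta(\mathcal P)\}\to0.$$

Pass to a subsequence along which $\Lambda$, $\rho$ and the law of $(\nu,\nu')$ converge. In the limit $\mathbb E\nu=\mathbb E\nu'=\rho$, so almost surely both measures are supported in $\operatorname{supp}\rho$. Each has zero position variance, and by continuity $W\nu=W\nu'$ on $\operatorname{supp}\rho$. The positions under $\rho$ have covariance $I_k$.

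By Lemma 5, $\nu$ and $\nu'$ almost surely have the same position. Hence $\mathbb E|U_i-U_{i'}|^2\to0$ along the subsequence. This quantity is twice the within-cell variance, so it exceeds $\tau^2/8$ in every counterexample, a contradiction. ∎

**Proof of sufficiency.** Assume (3). Fix $L\ge L_0$, which fixes $\varepsilon$, $\tau$ and $\xi$. Partition the ball of radius $4\mu/\kappa$ into $j_0$ sets of diameter at most $\xi$, and put $j_*=j_0^{\lceil2/\xi\rceil}$. Let $\bar{\mathcal E}\in[0,1]$ be the energy averaged over layers $1,\dots,R-1$.

Fix $x\in(0,1)$ and a set $S$. By Lemma 1(a), one layer estimates $\Theta[f_S]$ with error above $x$ with probability at most $Ce^{-cnd^2x^2}$. Since $nd^2\to\infty$, for large $n$ this happens in at least a fraction $x$ of the layers with probability at most
$$2^{R-1}\big(Ce^{-cnd^2x^2}\big)^{x(R-1)}\le e^{-c'x^3nRd^2}.$$
Since $Rd^2\to\infty$, we may take a union bound over all $2^n$ sets. With probability tending to one, every averaged estimate has error at most $2x$. Each term of $\widehat{\mathcal E}$ then has error at most $\min(\pi_S,2x/\pi_S)\le\sqrt{2x}$. Taking $x$ small gives $|\widehat{\mathcal E}-\bar{\mathcal E}|\le\xi/4$ on all partitions with at most $j_*$ cells.

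Let $\mathcal E_j^*$ be the maximum of $\bar{\mathcal E}$ over partitions with at most $j$ cells. It is nondecreasing and lies in $[0,1]$, so some $j\le j_*$ satisfies $\mathcal E^*_{jj_0}-\mathcal E^*_j\le\xi/2$. Also $\bar{\mathcal E}(\mathcal P_j)\ge\mathcal E_j^*-\xi/2$.

Refine $\mathcal P_j$ according to which of the $j_0$ sets contains $U_i$. This raises the average energy by at most $\xi$, so the same holds in at least one layer. By Lemma 6, the list $\mathcal V$ contains a matrix within $\tau$ of $U$.

The list has bounded size and is independent of layer $R$. The second condition in (3) gives $n_L\to\infty$. Lemma 4 with $R'=1$ yields $\limsup\mathcal R\le4\varepsilon_L^2$. Now let $L\to\infty$. ∎

## E. Lower Bounds

We use layers of the form
$$\Theta_{ij}=a_i+a_j+\lambda x_i^\top x_j.\tag{5}$$
If the rows $x_i$ of $X$ have mean $\bar x$ and covariance $\Sigma\succ0$, this is model (1) with $U_i=\Sigma^{-1/2}(x_i-\bar x)$ and $\Lambda=\lambda\Sigma$.

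Suppose two bounded configurations $X,X'$ agree on a set $\mathcal A$ of *anchors* with $n^{-1}\sum_{i\in\mathcal A}(1,x_i^\top)^\top(1,x_i^\top)\succeq cI$. Then
$$\operatorname{dist}(U,U')\ge c'\|X-X'\|_F/\sqrt n.\tag{6}$$
Indeed, $X'$ is within $C\operatorname{dist}(U,U')$ of an affine image of $X$. Restricting to the anchors shows that the coefficients of this affine map are within $C\operatorname{dist}(U,U')$ of those of the identity.

### E.1. Necessity of $Rd^2\to\infty$ and the lower bound in Theorem 2

Let $\tanh(\zeta/2)$ equal $-2b$ with probability $1/3$ and $b$ with probability $2/3$. Choose $b>0$ so small that $|\zeta|\le\mu/4$. Then $\mathbb E\sigma(\zeta)=1/2$. For an independent copy $\zeta'$, strict convexity of $1/(1+t)$ gives
$$\mathbb E\tanh\frac{\zeta+\zeta'}2=-\frac{4b}9\Big\{\frac1{1+4b^2}+\frac1{1-2b^2}-\frac2{1+b^2}\Big\}<0.$$
Hence $\mathbb E\sigma(\zeta+\zeta'+\gamma)=1/2$ for some $\gamma\in(0,\mu/2]$.

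Take $\lfloor n/(k+2)\rfloor$ *free* nodes, at positions $\omega_i\sqrt\gamma e_1$ with $\omega_i\in\{0,1\}$. Divide the other nodes as evenly as possible among the anchor positions $0,\sqrt\gamma e_1,\dots,\sqrt\gamma e_k$. Set $\lambda=1$. In each layer, give every node at $\sqrt\gamma e_1$ an independent copy of $\zeta$ as its $a_i$, and give all other nodes $a_i=0$. The smallest eigenvalue of $\Sigma$ is bounded below in terms of $(k,\mu)$, so these layers are feasible for $\kappa\le\kappa_0$.

Given the masks, outcomes on different components are independent. An isolated observed pair containing a free node $i$ is a fair coin, whatever $\omega$ is. Flipping $\omega_i$ therefore leaves the conditional law unchanged if the component of $i$ has at most one pair in every mask.

In one mask, this event has probability at least $\max(1-\frac32d^2,e^{-1})\ge e^{-3d^2}$. The two laws thus have total variation distance at most $1-e^{-3Rd^2}$. Assouad's lemma and (6) give
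$$\mathcal R\ge ce^{-3Rd^2}.$$

For Theorem 2, take all $a_i=0$ and put the free nodes at $t\omega_i\sqrt\gamma e_1$. A flip has Kullback–Leibler divergence at most $CdRt^2$. Assouad's lemma with $t^2=c/(1+dR)$ gives the stated bound. ∎

### E.2. Trees of bounded size do not determine the interactions

Consider $k+2$ node types and a symmetric matrix $K$ with positive entries, indexed by types. For a graph $F$ whose vertex $v$ has type $s_v$, define
$$q_{vw}=\frac1{1+z_vz_wK_{s_vs_w}},\qquad q_F=\prod_{e\in F}q_e,\qquad t(F;K,\nu)=\int q_F\prod_vd\nu_{s_v}(z_v).$$
Here each $\nu_s$ is a finitely supported probability measure on $(e^{-\mu/8},e^{\mu/8})$. With $z_v=e^{a_v}$, the density $t(F;K,\nu)$ is the probability that all pairs of $F$ have value 0.

Fix $K^0$ such that the numbers $\log K^0_{st}$, $s\le t$, are linearly independent over $\mathbb Q$.

**Lemma 7.** *On a fixed typed vertex set, every identity $\sum_Fc_Fq_F\equiv0$ among forests that holds at $K^0$ holds at every $K$.*

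*Proof.* Order the edges. Call an even cycle *balanced* if its two alternating halves $C_1,C_2$ carry the same multiset of type pairs. For such a cycle and every $K$,
$$\prod_{C_1}(1-q_e)\prod_{C_2}q_e=\prod_{C_1}q_e\prod_{C_2}(1-q_e).$$
On expansion, the product over the whole cycle cancels, and each product omitting exactly one edge has coefficient $\pm1$.

Suppose a forest contains a balanced cycle minus its least edge. Multiply this identity by the forest's remaining factors. This expresses $q_F$ through smaller forests and forests in which one edge is replaced by an earlier one. The process terminates, and its coefficients do not depend on $K$. So it suffices to prove that the *reduced* forests, which contain no such broken cycle, are linearly independent at $K^0$.

Suppose not, and let $F$ have the most edges among the reduced forests with $c_F\ne0$ in some relation. The relation extends to complex $z$. Write $\chi_{vw}=z_vz_wK^0_{s_vs_w}$. The set $\{\chi_e=-1\text{ for all }e\in F\}$ has one free nonzero coordinate per component of $F$.

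On this set, $\chi_e$ is nonconstant if $e$ joins two components or closes an odd cycle. So at a generic point $z^\circ$ of the set, the graph $F^\circ=\{e:\chi_e(z^\circ)=-1\}$ is bipartite. Around any cycle of $F^\circ$, the alternating product of the entries of $K^0$ equals 1. By the choice of $K^0$, the cycle is balanced.

Substitute $z_v=z_v^\circ e^{hy_v}$, multiply the relation by $h^{|F|}$, and let $h\to0$. This gives
$$\sum_{F'\subset F^\circ,\ |F'|=|F|}c_{F'}\prod_{vw\in F'}\frac1{y_v+y_w}=0.$$
Since $F^\circ$ is bipartite, the circuits (minimal dependent sets) of these linear forms are its cycles. Each $F'$ in the sum therefore contains no broken circuit, meaning a circuit minus its least element.

For any ordered family of nonzero linear forms, the products of reciprocals over sets containing no broken circuit are linearly independent (Proudfoot & Speyer, 2006). Hence $c_F=0$, a contradiction. ∎

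**Lemma 8.** *For every integer $D$ there are a ball $\mathcal B$ around $K^0$ and a map $K\mapsto\nu(K)$ on $\mathcal B$ such that $t(F;K,\nu(K))$ is constant for every typed tree $F$ with at most $D$ vertices. The atoms and weights of $\nu(K)$ are analytic algebraic functions of $K$.*

*Proof.* Let $\mathbf t(K,\nu)$ be the vector of these tree densities. We first show that a polynomial vanishing on all $\mathbf t(K^0,\nu)$ vanishes on all $\mathbf t(K,\nu)$.

A polynomial in $\mathbf t$ is a linear combination of forest densities. Add isolated vertices so that the forests share one typed vertex set, and symmetrize over type-preserving permutations. The polynomial becomes the integral of a symmetric kernel $\sum_Fc_Fq_F$, with coefficients free of $K$.

If this integral always vanishes at $K^0$, then by homogeneity it vanishes for unnormalized measures as well. Take $\nu_s=\sum_{s_v=s}w_v\delta_{z_v}$ and extract the coefficient of $\prod_vw_v$. This shows that the kernel is identically zero at $K^0$. By Lemma 7 it is zero at every $K$, as claimed.

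Allow $j$ atoms per type. The Zariski closures of the images of the rational maps $\mathbf t(K^0,\cdot)$ are irreducible and increase with $j$, so they stabilize at a variety $\mathcal X$. Fix $j$ attaining it. By the claim, $\mathbf t(K,\nu)\in\mathcal X$ for all $K$. The Jacobian in $(K,\nu)$ therefore has rank at most $\dim\mathcal X$ everywhere.

At $K^0$ and a generic real $\nu^0$, the Jacobian in $\nu$ alone has rank $\dim\mathcal X$. Choose a nonzero minor of that size. The implicit function theorem gives an analytic algebraic $\nu(K)$ near $\nu^0$ that holds the corresponding coordinates of $\mathbf t$ fixed. By the rank bound, the differentials of the other coordinates are combinations of these, so they stay fixed too. ∎

### E.3. Necessity of $d=n^{-o(1)}$

Suppose $d\le n^{-\eta}$ along a subsequence, for some $\eta>0$, and fix $D>2/\eta$. Call a mask *good* if every component has at most $D$ vertices and the components containing cycles have at most $D$ vertices in total.

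A mask that is not good contains either a tree with $D$ edges, or $v\in(D,2D]$ vertices spanning at least $v$ edges. This has probability at most $C_Dnd^D$, with $C_D$ depending only on $D$. Since $R\le\delta n$, all masks are good with probability tending to one.

Divide the nodes as evenly as possible into $k+2$ types. Choose their positions $x=(x_0,\dots,x_{k+1})$ near $(0,\sqrt\gamma e_1,\dots,\sqrt\gamma e_k,0)$, with the numbers $x_s^\top x_t$, $s\le t$, linearly independent over $\mathbb Q$. Almost every choice has this property. Put $K(\lambda,x)_{st}=\exp(\lambda x_s^\top x_t)$, and apply Lemma 8 at $K^0=K(1,x)$.

Lemma 8 will match the tree components. To match the others, we mix over $\lambda$. Let $\Gamma(K)$ list the densities $t(F;K,\nu(K))$ of all typed graphs with at most $D$ vertices. We claim that the points $\Gamma(K(\lambda,x))$, for $\lambda$ in any small interval around 1, have the same affine hull as $\Gamma(\mathcal B)$.

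If not, some affine function of $\Gamma$ gives an analytic algebraic function $h\not\equiv0$ on $\mathcal B$ that vanishes along this curve. It satisfies a polynomial equation $\sum_jp_j(K)h^j=0$. Dividing by a power of $h$, we may assume $p_0\ne0$. Then $p_0(K(\lambda,x))$ vanishes on an interval. But this is a nontrivial sum of exponentials in $\lambda$ with distinct real exponents, a contradiction.

Choose $\lambda_1,\dots,\lambda_q$ near 1 so that the points $\Gamma(K(\lambda_j,x))$ form an affine basis of this hull. Obtain $x'\ne x$ by moving $x_{k+1}$ slightly. The points $\Gamma(K(\lambda_j,x'))$ lie in the same hull and remain an affine basis. By continuity, there are positive weights $w_j$ summing to one with
$$\frac1q\sum_j\Gamma(K(\lambda_j,x))=\sum_jw_j\,\Gamma(K(\lambda_j,x')).\tag{7}$$

Define two priors on layers of the form (5), both independent of the masks. Under the first, the positions are $x$. Each layer independently draws $j$ uniformly, sets $\lambda=\lambda_j$, and draws each $e^{a_i}$ independently from the measure in $\nu(K(\lambda_j,x))$ for the type of $i$. The second prior uses $x'$ and the weights $w_j$. Both are supported on feasible layers if $\kappa\le\kappa_0$, where $\kappa_0$ does not depend on $D$.

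Fix a good mask. Given $j$, the outcomes on different components are independent. By inclusion–exclusion and Lemma 8, the law on each tree component is the same for every $j$ and for both priors. The joint law on the remaining components is a linear function of $\Gamma$, so by (7) its mixture over $j$ is the same under both priors.

The total variation distance between the two laws of the data therefore tends to zero. By (6), the two latent matrices stay a positive distance apart. Le Cam's two-point bound gives $\liminf\mathcal R>0$ along the subsequence. Together with Sections D and E.1, this proves Theorem 1. ∎
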